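# Ocelot: Near-Optimal Space for Path Similarity in Large Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The path similarity of two vertices is the probability that a $T$-step random walk visits both. Panther (Zhang et al., 2015) approximates all these probabilities within additive error $\varepsilon$ by storing about $T/\varepsilon^2$ sampled vertices. We determine how far this space can be reduced. For every directed or undirected weighted network on $n$ vertices, we construct an index of $O\big((T/\varepsilon)(\log n+\operatorname{polylog}(T/\varepsilon))\big)$ bits with the same guarantee. For $T\ge3$, $n\ge2000T$ and small $\varepsilon$, we prove that every index needs $\Omega(\min\{n^2,T/\varepsilon\})$ bits, even on unweighted undirected networks. This settles the space in that range up to logarithmic factors.

The saving depends on the Markov property. If the walk may remember its previous vertex, the worst-case space becomes $\min\{T/\varepsilon^2,T^{3/2}/\varepsilon\}$ up to logarithmic factors, for $T\ge32$ and small $\varepsilon$. We also show that Panther's number of sampled steps is optimal among methods that see the network only through random steps.

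**Keywords:** vertex similarity; random path; sketching; space lower bound

## 1 Introduction

Random walks are a standard way to measure how closely two vertices of a network are related. Zhang et al. [1] score a pair by the probability that both vertices lie on one random path of length $T$. Their method, Panther, stores $O(\varepsilon^{-2}\log(T/\delta))$ paths. With probability $1-\delta$, these give every score within $\varepsilon$, whatever the size of the network.

This analysis treats a path as an arbitrary set of vertices. For arbitrary sets, a random sample is known to be an essentially optimal summary in many regimes [10, 14]. Our goal is to decide whether the same is true of random walks.

A smaller index faces two challenges. First, a large similarity can be the sum of contributions from many routes, each too small to store. Second, a walk can alternate between two vertices many times. Inclusion–exclusion over these alternations magnifies errors.

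We propose an index, called Ocelot, that overcomes both. A hierarchy of *landmarks* splits each passage time into pieces of small total mass. A shared *anchor* interrupts the alternations of each pair. We prove four results.

1. **A smaller index.** For any Markov chain, $T/\varepsilon$ bits suffice up to logarithmic factors, with polynomial-time construction and queries (Theorem 1). This includes directed networks, which [1] left open.
2. **A matching lower bound.** For $T\ge3$, $n\ge2000T$ and $\varepsilon\le1/500$, every index needs $\Omega(\min\{n^2,T/\varepsilon\})$ bits (Theorem 2). Once $n$ is large enough in terms of $T/\varepsilon$, Ocelot is optimal up to a constant factor.
3. **The cost of memory.** For $T\ge32$ and $\varepsilon\le1/20$, walks with one step of memory can require $\Omega(\min\{T/\varepsilon^2,T^{3/2}/\varepsilon\})$ bits. Up to logarithms, this many bits suffice for every path distribution (Theorem 3).
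4. **The cost of sampling.** For $T\ge3$ and small $\varepsilon$, a method that only observes random steps needs as many as Panther does, up to a constant (Theorem 4).

Up to logarithms, Ocelot improves by a factor $\min\{T,1/\varepsilon\}$ on the better of Panther and the list of all pairs with similarity at least $\varepsilon$. The gain is asymptotic. Our logarithmic factors are large, and we claim no practical advantage at the length $T=5$ used in [1].

**Organization.** Section 2 defines the problem. Section 3 constructs and analyzes the index. Section 4 proves the lower bounds. Section 5 discusses earlier work, and Section 6 concludes.

## 2 Problem Formulation

**Definition 1 (Path similarity).** Let $X_0,X_1,\dots$ be a time-homogeneous Markov chain on $V=\{1,\dots,n\}$ with start distribution $\mu$. For $u\ne v$, let
$$S(u,v)=\Pr\big(u,v\in\{X_0,\dots,X_T\}\big).$$

Panther's similarity is the case where $\mu$ is uniform and the steps follow the edge weights of an undirected network. Our upper bound allows any chain. All our lower bounds use a uniform start.

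**Problem 1 (Similarity index).** Produce a bit string from which, with probability at least $1-\delta$, a fixed decoder recovers all values $S(u,v)$ within $\pm\varepsilon$. The decoder knows $n,T,\varepsilon,\delta$ but cannot access the network. How short can the string be in the worst case?

Such an index supports top-$k$ search for every $k$. If we return the $k$ largest decoded scores of a query vertex, each returned vertex has similarity at least the true $k$-th largest value minus $2\varepsilon$.

Throughout, $\varepsilon,\delta\le1/2$ and $\ell=\ln(T/(\varepsilon\delta))$. "With high probability" (w.h.p.) means with failure probability at most $e^{-C\ell}$, where $C$ can be made any constant by adjusting the hidden constants. We use only $\operatorname{poly}(T/\varepsilon,\ell)$ such events, so they all hold with probability $1-\delta$. Each stage of the construction uses fresh randomness.

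## 3 Ocelot: A Compact Index Using Landmarks and Anchors

There are two natural baselines. Panther stores about $T/\varepsilon^2$ vertices. Alternatively, the similarities sum to at most $\binom{T+1}{2}$, so we can list the $O(T^2/\varepsilon)$ pairs with similarity at least $\varepsilon$. Ocelot instead gives a vertex with visiting probability $p$ a record of about $p/\varepsilon$ bits. The record holds rounded distributions of passage times.

### 3.1 Preliminaries

**Killed walks.** In this section the walk survives each step independently with probability $z=T/(T+1)$. It makes $T$ steps on average, and $z^{-T}\le e$. Let $\tau_A$ be the first time $t\ge0$ at which it is in $A$, or $\infty$ if there is none. We write $\Pr_x$ for a walk started from $x$, where $x$ is a vertex or $\mu$.

Put $p_v=\Pr_\mu(\tau_v<\infty)$ and $p_\mu=1$. Then
$$\sum_v p_v\le T+1,\qquad p_x\Pr{}_x(\tau_y<\infty)\le p_y,\qquad S(u,v)\le e\,p_v. \tag{1}$$

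Among $N$ independent walks from $\mu$, w.h.p. at least $Np_x/2$ visit $x$, provided $Np_x$ is a large multiple of $\ell$. Their suffixes from time $\tau_x$ are independent walks from $x$.

**Lemma 1.** From $O(\ell/\varepsilon)$ walks we can find, w.h.p., a set $H$ with
$$\{v:p_v\ge\varepsilon/e\}\subseteq H\subseteq\{v:p_v\ge\varepsilon/(8e)\},$$
and for each $v\in H$ a power of two $\omega_v$ with $\omega_v\le p_v\le4\omega_v$.

*Proof.* Draw $N$ walks and let $H$ contain the vertices that lie on at least $k=\lceil N\varepsilon/4\rceil$ of them. A vertex with $p_v<\varepsilon/(8e)$ enters $H$ with probability at most
$$(eNp_v/k)^k\le(4ep_v/\varepsilon)\,2^{1-k}.$$
By (1), these probabilities sum to $O(2^{-k}T/\varepsilon)$. There are $O(T/\varepsilon)$ other vertices, and w.h.p. their observed frequencies are within a factor $5/4$ of $p_v$. Round $4/5$ of the frequency down to a power of two to obtain $\omega_v$. ∎

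Thus $|H|=O(T/\varepsilon)$, and there are $O(\ell)$ distinct *weights* $\omega_v$. Set $\omega_\mu=1$. By (1), we may answer $0$ to any query with a vertex outside $H$.

**Laws.** The *law* of a random time $\tau$ on an event $E$ is the power series with coefficients $a_t=\Pr(E,\ \tau=t)$ for finite $t$. Products of series are convolutions. For any series define
$$\|a\|=\sum_t|a_t|,\qquad |a|_T=\max_{t\le T}\Big|\sum_{s\le t}a_s\Big|.$$
We have $|ab|_T\le|a|_T\|b\|$, and therefore
$$|ab-\tilde a\tilde b|_T\le|a-\tilde a|_T\,\|b\|+\|\tilde a\|\,|b-\tilde b|_T. \tag{2}$$

**Definition 2.** An *$\alpha$-estimate* of a law $a$ is a polynomial $\tilde a$ of degree at most $T$, with nonnegative coefficients, such that $\|\tilde a\|\le\|a\|$ and $|a-\tilde a|_T\le\alpha$.

**Lemma 2 (Rounding).** Given $\alpha$ and a series $\hat a$ with $|a-\hat a|_T\le\alpha$, we can compute a $3\alpha$-estimate of the law $a$. It consists of at most $\|a\|/\alpha$ atoms, each of mass $\alpha$.

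*Proof.* Let $A(t)$ and $\hat A(t)$ be the partial sums. Round $\max\{0,\max_{s\le t}\hat A(s)-\alpha\}$ down to a multiple of $\alpha$. The result is nondecreasing in $t$ and lies in $[A(t)-3\alpha,A(t)]$. Use these values as the partial sums of $\tilde a$. ∎

In particular, a law of mass below $\alpha$ is rounded to zero and takes no space.

### 3.2 Landmarks

For $U,W\subseteq H$, define
$$\operatorname{load}_{U,W}(v)=\sum_{w\in U}\Pr{}_w(\tau_v<\tau_W).$$
If one walk starts at each vertex of $U$, this is the expected number that meet $v$ before $W$. It will control both the rounding error and the size of a record.

**Lemma 3.** There are $K=O(\ell^2)$ and $L=O(\ell)$ with the following property. For each weight $\omega$, we can w.h.p. construct subsets $U_0,\dots,U_L$ of $H$ such that

- $U_0=\{x\in H:\omega_x=\omega\}$ and $U_L=\emptyset$;
- $p_w\ge\omega/2$ for every $w$ in every $U_j$;
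- $\operatorname{load}_{U_j,U_{j+1}}(v)\le8K\min\{1,p_v/\omega\}$ for all $j<L$ and $v\in H$.

Over all weights, this takes $O(\ell^4T/\varepsilon)$ expected walk steps.

*Proof.* Let $L=\lfloor\log_2|H|\rfloor+1$, and let $K$ be a sufficiently large multiple of $\ell^2$. Given $U=U_j$, write $m=|U|$ and $\theta=\min_{w\in U}p_w$. Inductively, $\theta\ge\omega/2$. We construct $W=U_{j+1}$ with $|W|\le m/2$.

If $m\le K$, take $W=\emptyset$. By (1), the load of $v$ is at most $K\min\{1,2p_v/\omega\}$. Assume from now on that $m>K$.

*Step 1: a random subset.* Put each vertex of $U$ into $W_0$ independently with probability $1/4$. W.h.p. $|W_0|\le m/3$.

For a finite vertex sequence $\pi$, let $Y(\pi)$ count the distinct vertices of $U$ that occur after the last occurrence of a member of $W_0$. If no member occurs, count over all of $\pi$. Reading a fixed $\pi$ backwards shows that $\Pr(Y\ge y)\le(3/4)^y$. For any fixed distribution of $\pi$, Jensen's inequality gives
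$$\mathbb E_{W_0}(6/5)^{\mathbb E_\pi Y}\le\sum_{y\ge0}(9/10)^y=10.$$
So w.h.p. $\mathbb E_\pi Y\le\kappa$, for some $\kappa=O(\ell)$.

Apply this, for each $v\in H$, to the walk from $\mu$ up to $\tau_v$, conditioned on $\tau_v<\infty$. The strong Markov property at $\tau_w$ gives
$$\sum_{w\in U}\Pr{}_\mu(\tau_w<\tau_v)\Pr{}_w(\tau_v<\tau_{W_0})\le\kappa p_v.$$
Since $\Pr_\mu(\tau_w<\tau_v)\ge p_w-p_v$, every $W\supseteq W_0$ satisfies
$$(\theta-p_v)\operatorname{load}_{U,W}(v)\le\kappa p_v. \tag{3}$$

*Step 2: removing large loads.* A *test* runs one independent walk from each $w\in U$ until it hits $W$ or dies. It flags each $v\in H$ that at least $3K/2$ of the walks meet before $W$. By Chernoff's bound, w.h.p. it flags every vertex of load above $2K$ and none of load at most $K$.

Start with $W=W_0$, and let $Z$ be the flagged set. While $Z$ is nonempty, add $s=\lceil2m/K\rceil$ independent uniform elements of $Z$ to $W$. Then test again, and remove the unflagged vertices from $Z$.

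On a fixed trajectory, the expected number of vertices of $Z$ met before all the new elements is at most
$$\sum_{i=1}^{|Z|}(1-i/|Z|)^s\le|Z|/s.$$
So the new loads on $Z$ have expected sum at most $m|Z|/s\le K|Z|/2$. With probability at least $1/3$, at most $3|Z|/4$ of them exceed $K$. Hence w.h.p. the loop ends within $O(\ell)$ rounds. It adds $O(\ell m/K)\le m/6$ vertices, so $|W|\le m/2$.

*Step 3: the guarantees.* Loads decrease as $W$ grows, so all final loads are at most $2K$. This proves the load bound when $p_v\ge\omega/4$. When $p_v<\omega/4$, inequality (3) bounds the load by $4\kappa p_v/\omega$.

A vertex added in Step 2 had load above $K$, so (3) gives $p_v\ge\theta(1-\kappa/K)$. As $K\ge2\kappa L$, the minimum visiting probability stays at least $\omega(1-\kappa/K)^L\ge\omega/2$.

*Step 4: the cost.* Apply the bound of Step 1 also to the entire killed walk. This walk has $t$ steps with probability $z^t/(T+1)$. For the unkilled chain we therefore get
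$$\sum_t z^t\,\mathbb E\,Y(X_0,\dots,X_t)\le\kappa(T+1).$$
The left side is at least $\sum_{w\in U}p_wD_w$, where $D_w$ is the expected number of positions of a killed walk from $w$ before $\tau_{W_0}$. One test thus costs at most $\kappa(T+1)/\theta=O(\ell T/\varepsilon)$ expected steps.

We cap the rounds, so there are $O(\ell^3)$ tests in all. Even after a failure, a test costs at most $|H|T$ expected steps, so failures contribute negligibly. ∎

### 3.3 Anchors

Let $h(x,y)=\Pr_x(\tau_y<\infty)$, and let
$$d(x,y)=1-h(x,y)h(y,x)$$
be the probability that the walk dies during a round trip $x\to y\to x$. This is a metric, because $h(x,w)\ge h(x,y)h(y,w)$ and $1-ab\le(1-a)+(1-b)$ on $[0,1]^2$. The next lemma uses least-element lists [3] and the alternating argument of distance oracles [12].

**Lemma 4.** There is $\Lambda=O(\ell)$ such that $O(\ell/\varepsilon)$ walks yield, w.h.p., lists $\mathcal A(x)\subseteq H$ with $x\in\mathcal A(x)$ and $|\mathcal A(x)|\le\Lambda$. Every two distinct $u,v\in H$ have an *anchor* $c\in\mathcal A(u)\cap\mathcal A(v)$ with $d(u,c)\le8\Lambda\,d(u,v)$.

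*Proof.* The number of round trips $x\to y\to x$ begun by a walk from $x$ is geometric with mean $1/d(x,y)$. W.h.p., $O(\ell)$ walks from $x$ estimate this mean within a factor $2$. This gives lengths between $d$ and $4d$. Their shortest-path metric $d'$ also satisfies $d\le d'\le4d$.

Order $H$ at random. Put $c$ in $\mathcal A(x)$ if every earlier vertex is strictly farther from $x$ in $d'$. If $H$ is sorted by distance from $x$, each member of $\mathcal A(x)$ is a running minimum of the random order. W.h.p. there are $O(\ell)$ such minima.

Let $\Delta=d'(u,v)$ and $c_0=u$. Suppose $c_i$ is in the list of one endpoint and within distance $i\Delta$ of it, but is not in the list of the other endpoint $y$. Let $c_{i+1}$ be the earliest vertex within distance $d'(y,c_i)\le(i+1)\Delta$ of $y$. It belongs to $\mathcal A(y)$ and is strictly earlier than $c_i$.

The $c_i$ are distinct members of the two lists. So the process stops at a common member $c$ with $d'(u,c)\le2\Lambda\Delta$. ∎

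**Marking rules.** Set $\gamma=1/(144\Lambda)$. A *rule* is a pair $(c,q)$, where $c\in H$ and $q$ is either $0$ or a power of two in $[\gamma/T,1]$. Each visit to $c$ at a time $t\ge1$ is *marked* independently with probability $q$. Let $\sigma$ be the time of the first mark.

Fix a rule and distinct $u,v\in H$. For a walk from $x$, define the following laws.

| Law | Time | Event |
|---|---|---|
| $f_{xy}$ | $\tau_y$ | $\tau_y<\sigma$ |
| $g_x$ | $\sigma$ | no restriction |
| $A_x$ | $\tau_u$ | $\tau_u<\min(\tau_v,\sigma)$ |
| $B_x$ | $\tau_v$ | $\tau_v<\min(\tau_u,\sigma)$ |
| $C_x$ | $\sigma$ | $\sigma\le\min(\tau_u,\tau_v)$ |
| $M_x$ | $\min(\tau_u,\tau_v)$ | no restriction |

The strong Markov property gives $f_{xu}=A_x+B_xf_{vu}$ and $f_{xv}=B_x+A_xf_{uv}$. With $r=f_{uv}f_{vu}$, these imply
$$A_x(1-r)=f_{xu}-f_{xv}f_{vu},\qquad B_x(1-r)=f_{xv}-f_{xu}f_{uv}. \tag{4}$$
In the same way,
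$$C_x=g_x-A_xg_u-B_xg_v, \tag{5}$$
$$M_c(1-C_c)=A_c+B_c,\qquad M_\mu=A_\mu+B_\mu+C_\mu M_c. \tag{6}$$

To solve these equations stably, both $\|r\|$ and $\|C_c\|$ must stay away from $1$. Marks must be frequent enough to interrupt round trips. They must also be rare enough that a walk from $c$ is seldom marked before it reaches $u$ or $v$.

**Lemma 5.** For the anchor $c$ of Lemma 4, some rule $(c,q)$ has $\|r\|\le1-\gamma$ and $\|C_c\|\le1/2$.

*Proof.* Let $J$ count the visits to $c$ at positive times during the round trip $u\to v\to u$. Define
$$\varphi(q)=1-\|r\|=1-\mathbb E\big[\mathbf 1_{\text{trip completed}}(1-q)^J\big].$$
This function is concave and nonnegative, so $\varphi(q)\le2\varphi(q/2)$. Also $\varphi(q)\le\varphi(0)+qT$.

We first show that $\beta:=\varphi(1)\ge16\gamma$. If $c\in\{u,v\}$, then $\beta=1$. Otherwise, split the walk into independent excursions from $u$. Let $k$ be the probability that an excursion dies, and $\rho_y$ the probability that it visits $y$ and returns. Then $d(u,y)=k/(k+\rho_y)$.

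Consider the first excursion that either dies or returns after visiting $c$ or $v$. If it dies or visits $c$, the round trip is incomplete or has $J\ge1$. Hence
$$\beta\ge\frac{k+\rho_c}{k+\rho_c+\rho_v}\ge\frac{d(u,v)}{d(u,v)+d(u,c)}\ge\frac1{9\Lambda}=16\gamma.$$

If $\varphi(0)\ge\beta/16$, take $q=0$, for which $C_c=0$. Otherwise take the smallest power of two $q$ with $\varphi(q)\ge\beta/8$. Then $q\ge\beta/(16T)\ge\gamma/T$, and $\varphi(q)<\beta/4$.

It remains to bound $C_c$, which is zero if $c\in\{u,v\}$. For other $c$, the trip reaches $c$ with probability at least $\beta-\varphi(0)$. From there, with probability $\|C_c\|$, it is marked before it reaches $u$ or $v$, and so before the trip ends. Therefore $(15\beta/16)\|C_c\|\le\varphi(q)<\beta/4$. ∎

### 3.4 The Index and Its Accuracy

**Splitting a passage.** Fix a rule and a weight $\omega$, with landmarks $U_0,\dots,U_L$. In the following definitions, the walk is cut off just before $\sigma$.

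For a walk from $x\in U_0$, let $s_0=0$, and let $s_{j+1}$ be the first time at or after $s_j$ at which it is in $U_{j+1}$. For $w\in U_j$ and $y\in H$, define:

- $a_j(x,w)$, the law of $s_j$ on the event $X_{s_j}=w$;
- $b_j^+(w,y)$, the law of $\tau_y$ for a walk from $w$, on the event $\tau_y<\tau_{U_{j+1}}$;
- $b_j^-(w,y)$, the law, on the same event, of the first visit to $y$ at or after $\tau_{U_{j+1}}$.

Cutting off the walk can only decrease loads. So Lemma 3 gives
$$\sum_{w\in U_j}\|a_j(x,w)\|\le1,\qquad\sum_{w\in U_j}\|b^\pm_j(w,y)\|\le8K\min\{1,p_y/\omega\}. \tag{7}$$

**Records.** Let $\eta=c_0\varepsilon/\ell^4$ for a small constant $c_0$. The record of $x\in H$ contains $\omega_x$ and $\mathcal A(x)$. For every rule $(c,q)$ with $c\in\mathcal A(x)$, it also contains these estimates, in the form given by Lemma 2:

1. $(\eta/\omega_x)$-estimates of $g_x$ and of all $a_j(x,w)$ in the hierarchy of weight $\omega_x$;
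2. for every weight $\omega$, $(\eta/\omega)$-estimates of all $b_j^\pm(w,x)$ in its hierarchy;
3. $\eta$-estimates of $f_{\mu x}$ and, if $c=x$, of $g_\mu$.

**Lemma 6.** There is $\alpha=O(\eta\ell^3)$ such that, for any rule stored by both $x$ and $y$, their records yield an $(\alpha/\omega_x)$-estimate of $f_{xy}$.

*Proof.* Use the hierarchy of weight $\omega_x$. Let $t_j$ be the first visit to $y$ at or after $s_j$. Then $t_0$ has law $f_{xy}$, and $t_L=\infty$.

The times $t_j$ and $t_{j+1}$ agree unless the walk, from time $s_j$, meets $y$ before $U_{j+1}$. Telescoping and applying the strong Markov property at $s_j$ gives
$$f_{xy}=\sum_{j<L}\ \sum_{w\in U_j}a_j(x,w)\big(b_j^+(w,y)-b_j^-(w,y)\big).$$
Substitute the stored estimates. By (2) and (7), the error is at most $2L(8K+1)\eta/\omega_x$. Now apply Lemma 2. ∎

**Algorithm 1: Query for distinct $u,v\in H$.**

1. For each rule $(c,q)$ with $c\in\mathcal A(u)\cap\mathcal A(v)$, until one is accepted:
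   - Obtain $\tilde f_{xu},\tilde f_{xv},\tilde g_x$ for $x\in\{\mu,u,v,c\}$ from the records of $u,v,c$.
   - Put $\tilde r=\tilde f_{uv}\tilde f_{vu}$. Reject the rule if $\|\tilde r\|>1-\gamma$.
   - For $x\in\{\mu,c\}$, compute $\tilde A_x,\tilde B_x$ from (4), and then $\tilde C_x$ from (5). Round each by Lemma 2, using the error bounds proved below.
   - Accept the rule if $\|\tilde C_c\|\le1/2$.
2. Compute $\tilde M_c$ and $\tilde M_\mu$ from (6).
3. Return $\sum_{t\le T}z^{-t}\big(\tilde f^{\,0}_{\mu u}+\tilde f^{\,0}_{\mu v}-\tilde M_\mu\big)_t$, where the superscript $0$ denotes a rule with $q=0$.

**Lemma 7.** Algorithm 1 returns $S(u,v)$ within $\pm\varepsilon$.

*Proof.* An estimate has no more mass than its law. So the rule of Lemma 5 passes both tests, and some rule is accepted. Fix any accepted rule. Each input law for a walk from $x$ has error at most $\alpha/\omega_x$.

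We use two facts. First, let $a$ be the law of a time at which a walk from $x$ is at $y$, or an estimate of such a law. By (1), $\|a\|\le p_y/p_x$, so
$$\|a\|/\omega_y\le4/\omega_x. \tag{8}$$
This applies to $f_{xy}$, and to $A_x,B_x,C_x$ with $y=u,v,c$ respectively.

Second, if $Y(1-s)=D$ and $\|\tilde s\|<1$, then
$$\frac{\tilde D}{1-\tilde s}-Y=\frac{\tilde D-D+Y(\tilde s-s)}{1-\tilde s},\qquad\Big\|\frac1{1-\tilde s}\Big\|\le\frac1{1-\|\tilde s\|}. \tag{9}$$

By (2) and (8), the right sides of (4) have error at most $6\alpha/\omega_x$. Likewise $|r-\tilde r|_T\le5\alpha/\omega_u$, and by symmetry $|r-\tilde r|_T\le5\alpha/\omega_v$. So (8) and (9) bound the errors of $\tilde A_x$ and $\tilde B_x$ by $O(\alpha/(\gamma\omega_x))$. By (2) and (8), the same bound holds for $\tilde C_x$.

Next apply (9) to the first equation of (6), using $\|M_c\|\le1$ and $\|\tilde C_c\|\le1/2$. The error of $\tilde M_c$ is $O(\alpha/(\gamma\omega_c))$. One more use of (2) and (8) gives
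$$|M_\mu-\tilde M_\mu|_T=O(\alpha/\gamma)=O(\eta\ell^4).$$

Killing multiplies the probability of a first hit at time $t$ by $z^t$. By inclusion–exclusion, Step 3 with exact laws therefore gives $S(u,v)$. For any series $b$, summation by parts gives $|\sum_{t\le T}z^{-t}b_t|\le2e|b|_T$. The final error is $O(\eta\ell^4)$, which is at most $\varepsilon$ for small $c_0$. ∎

### 3.5 Complexity Analysis

**Theorem 1.** For every Markov chain on $n$ states and every start distribution, Ocelot solves Problem 1 with
$$O\Big(\frac T\varepsilon\big(\log n+\ell^{11}\big)\Big)\ \text{bits}.$$
The construction accesses the chain only through $O(\ell^9T/\varepsilon^2)$ random starts and steps, in expectation. Its expected running time and the query time are polynomial in $T/\varepsilon$ and $\ell$, counting a vertex name as one word.

*Proof.* Lemma 7 gives the accuracy, provided the stored estimates are valid.

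*Sampling.* Each stored law concerns a walk from some $x\in H\cup\{\mu\}$. Its permitted error is at least $\eta/(2p_x)$. For the laws $b_j^\pm(w,\cdot)$, this uses $p_w\ge\omega/2$. By Hoeffding's inequality, $O(\ell p_x^2/\eta^2)$ independent walks from $x$ give an empirical law within a third of the permitted error, w.h.p.

One batch of $O(\ell/\eta^2)$ walks from $\mu$ supplies enough suffixes for every $x$. We generate the marks ourselves and round by Lemma 2. This batch dominates the number of steps.

*Space.* Fix $x$ and a rule. By Lemma 2 and (7), item 1 of the record has $O(Lp_x/\eta)$ atoms. Item 2 has $O(Kp_x/\eta)$ atoms for each of $O(\ell^2)$ choices of weight and level. Item 3 has $O(p_x/\eta)$ atoms, since both of its laws have mass at most $p_x$.

A record stores $O(\ell^2)$ rules. An atom is specified by its rule, type, weight, level, time, and the position of its landmark in $H$. This takes $O(\ell)$ bits. So the record has $O(\ell^7p_x/\eta)=O(\ell^{11}p_x/\varepsilon)$ bits. Sum over $x$ using (1), and add the names of the vertices of $H$. We abort if this bound is exceeded, which happens only after a failure.

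*Time.* All series operations need only the first $T+1$ coefficients, and there are $\operatorname{poly}(T/\varepsilon,\ell)$ of them. ∎

Truncating the sum in Step 3 answers queries for any shorter path length from the same index. Table 1 compares the bounds.

**Table 1.** Index size, omitting logarithmic factors.

| Method | Bits | Valid for |
|---|---|---|
| Table of all pairs | $n^2$ | any path distribution |
| List of pairs with $S\ge\varepsilon$ | $T^2/\varepsilon$ | any path distribution |
| Panther [1] | $T/\varepsilon^2$ | any path distribution |
| Covering bound (Theorem 3) | $T^{3/2}/\varepsilon$ | any path distribution |
| Ocelot | $T/\varepsilon$ | any Markov chain |

## 4 Lower Bounds

Call two instances *separated* if some similarity differs between them by more than $2\varepsilon$. No string is a correct index for both. Hence $F\ge2$ pairwise separated instances force $\Omega(\log F)$ bits.

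### 4.1 Space for Random Walks

**Theorem 2.** Let $T\ge3$, $\varepsilon\le1/500$ and $n\ge2000T$. Every index for simple unweighted undirected networks on $n$ vertices needs $\Omega(\min\{n^2,T/\varepsilon\})$ bits. If also $n\ge T/\varepsilon$, it needs $\Omega((T/\varepsilon)\log(n/T))$ bits.

*Proof.* We use one construction for small $n$ and another for large $n$.

**Small networks: $n\le T/(2\cdot10^4\varepsilon)$.** Let $d\ge2$ be the largest even integer at most $\min\{n/1000,\ T/(10^4n\varepsilon)\}$. Choose $s\in\{300d,300d+1\}$ so that $m=n-s$ is even. Then $m\ge n/2$.

The network has a *core* of $m$ vertices, carrying a simple $d$-regular graph $\Gamma$. It also has an independent *shell* of $s$ vertices, each adjacent to the whole core.

There are at least $2^{md/4}$ choices of $\Gamma$. To see this, take a $d$-regular circulant on $m/2$ vertices and double each vertex. Replace each edge by either of the two perfect matchings between the corresponding pairs. Since $md=\Omega(\min\{n^2,T/\varepsilon\})$, it suffices to show that distinct graphs $\Gamma,\Gamma'$ give separated networks.

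From the core, the walk stays in the core with probability $\lambda=d/(d+s)\in[1/302,1/301]$. So the pattern of core and shell positions has the same distribution for every $\Gamma$. Given this pattern, the maximal runs in the core are independent walks on $\Gamma$ with uniform starts. Let $k_1,k_2,\dots$ be their numbers of positions, and let $N_k$ count the runs with $k$ positions.

Let $q_k(A)$ be the probability that a run with $k$ positions meets a set $A$ of core vertices. Given the pattern, the walk avoids $A$ with probability $P(A)=\prod_i(1-q_{k_i}(A))$. Choose an edge $xy$ of $\Gamma$ that is not in $\Gamma'$. Then
$$S(x,y)=\mathbb E\big[1-P(\{x\})-P(\{y\})+P(\{x,y\})\big].$$

For these three sets and $k\le2$, the values $q_k$ and $q'_k$ agree, with the single exception
$$q_2'(\{x,y\})-q_2(\{x,y\})=\frac2{md}.$$
For $k\ge3$, Bonferroni's inequalities place both $q_k(A)$ and $q'_k(A)$ in the interval
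$$\Big[\frac{k|A|}m-\binom k2\frac{|A|^2}{md},\ \frac{k|A|}m\Big].$$
Their absolute differences, summed over the three sets, are thus at most $3k^2/(md)$.

Expand $P(A)-P'(A)$ by changing one factor at a time. Each difference $q'_{k_i}(A)-q_{k_i}(A)$ is multiplied by a number in $[1-2(T+1)/m,\,1]\subseteq[1/2,1]$. Hence
$$S(x,y)-S'(x,y)\ge\frac1{md}\Big(\mathbb EN_2-\sum_{k\ge3}3k^2\,\mathbb EN_k\Big).$$

We have $\mathbb EN_k\le(T+1)\lambda^{k-1}$, so the sum is at most $28\lambda^2(T+1)$. Any two consecutive times include a shell position with probability at least $1-\lambda$. A shell position at a time $t\le T-2$ is followed by a run of two positions with probability at least $\lambda(1-\lambda)$. Therefore
$$\mathbb EN_2\ge\lfloor(T-1)/2\rfloor\,\lambda(1-\lambda)^2\ge(T+1)\lambda(1-\lambda)^2/5.$$
Together these give
$$S(x,y)-S'(x,y)\ge\frac{\lambda T}{10md}\ge\frac{T}{3020\,nd}>2\varepsilon.$$

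**Large networks: $n>T/(2\cdot10^4\varepsilon)$.** Let $b=\lfloor\min\{1/(500\varepsilon),\ n/(600T)\}\rfloor$. Then $b\ge1$ and $b=\Omega(1/\varepsilon)$.

Choose $b$ disjoint sets of $T$ *hubs*. Extend them to a partition of $V$ into blocks of size $\lfloor n/b\rfloor$ or $\lceil n/b\rceil$. Make each block a complete bipartite graph between its hubs and its other vertices.

A walk starts in a given block with probability at least $1/(2b)$. It then makes at least $\max\{2,T/2\}$ independent uniform draws of a hub. Split these into two groups of at least $T/6$ draws. Two hubs of the block then have similarity at least
$$\frac{(1-e^{-1/6})^2}{2b}\ge\frac1{100b}.$$

A non-hub is occupied with probability at most $2/n$ at each time. So every other pair has similarity at most $2(T+1)/n\le1/(200b)$. The gap exceeds $2\varepsilon$, and distinct unordered families of hub sets give separated networks. The number of families is at least
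$$\frac{(n/2)^{bT}}{(T!)^b\,b!}\ge\Big(\frac n{2T}\Big)^{b(T-1)}.$$
This forces $\Omega((T/\varepsilon)\log(n/T))$ bits. ∎

Take $\delta=1/3$. In the range of Theorem 2, the smaller of Ocelot and the table of all pairs is optimal up to a factor $\operatorname{polylog}(n/\varepsilon)$. When $\log n\ge\ell^{11}$, the optimal size is $\Theta((T/\varepsilon)\log n)$.

### 4.2 Space for Walks with Memory

The definition in [1] permits other path weights, and its sampling analysis applies to any distribution on $T$-paths. We now determine the space in that generality. A *second-order walk* chooses its next vertex from the current and previous vertices, with a separate rule for its first step.

**Theorem 3.** Let $T\ge32$, $\varepsilon\le1/20$ and $\Phi=\min\{T/\varepsilon^2,\ T^{3/2}/\varepsilon\}$.

(a) For some $n=O(T/\varepsilon^2)$, every index for second-order walks on $n$ vertices needs $\Omega(\Phi)$ bits.

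(b) Every distribution on $T$-paths has an index of $O((T/\varepsilon)\log n)+\Phi\operatorname{polylog}(T/\varepsilon)$ bits. No bound on running time is claimed for this index.

*Proof of (a).* Let $J=\lfloor T/2\rfloor$. Let $k$ be the largest power of two at most $\min\{J/2,(20\varepsilon)^{-2}\}$, and let $b=\lfloor1/(20\varepsilon\sqrt k)\rfloor$.

The network has $b$ components, each with layers $j\in\mathbb Z_J$. Layer $j$ has vertices $(j,1),\dots,(j,k)$ and two hubs $h_j^+,h_j^-$. Thus $n=bJ(k+2)$. Each component has its own table of signs $\xi_{jr}$, and the walk moves as follows.

- From $(j,r)$ it goes to $h_j^{\xi_{jr}}$.
- From a hub entered from $(j,r)$ it goes to $(j+1,r)$.
- If it starts at a hub of layer $j$, it goes to $(j+1,r)$ for a uniform $r$.

The index $r$ is uniform and never changes. The hubs visited are $h_j^{\xi_{jr}}$ for all $j$, and possibly the start vertex.

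Fix the first $k$ rows of every table to form a Hadamard matrix $\mathsf H$. Choose each other row from a code in $\{\pm1\}^k$ with distance at least $k/4$. By Hoeffding's inequality, a greedy choice gives a code with at least $e^{k/8}$ words. For a Hadamard row $i$ and a code row $j$,
$$\Big|S(h_j^+,h_i^+)-S(h_j^+,h_i^-)-\frac1{bk}\sum_r\mathsf H_{ir}\frac{1+\xi_{jr}}2\Big|\le\frac2n.$$

Suppose two instances differ in row $j$ of some component, and put $\Delta=(\xi_j-\xi_j')/2$. Orthogonality gives $\|\mathsf H\Delta\|_\infty\ge\|\Delta\|_2\ge\sqrt k/2$. As $n\ge16bk$, some similarity differs by at least
$$\frac12\Big(\frac1{2b\sqrt k}-\frac4n\Big)\ge\frac1{8b\sqrt k}>2\varepsilon.$$
The logarithm of the number of instances is $\Omega(bJk)=\Omega(T\sqrt k/\varepsilon)=\Omega(\Phi)$.

*Proof of (b).* Store the names of the $N\le(T+1)/\varepsilon$ vertices visited with probability at least $\varepsilon$, and answer $0$ for the others. A path now becomes a random subset of $[N]$ with at most $T+1$ elements. By Hoeffding's inequality and a union bound, $O(\varepsilon^{-2}\log(N+1))$ sampled subsets suffice. This gives the term $T/\varepsilon^2$.

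For the other term, recall that a function class *$\zeta$-shatters* a set $E$ if there are thresholds $t_e$ with the following property: for every $\xi\in\{\pm1\}^E$, some function $f$ in the class has $\xi_e(f(e)-t_e)\ge\zeta$ for all $e\in E$.

We use the covering theorem of Alon et al. [2]. There is an absolute constant $c>0$ such that, if a class of $[0,1]$-valued functions on $M$ points $c\varepsilon$-shatters no set larger than $D\ge1$, then it has an $\varepsilon$-cover in the maximum norm of size $\exp(O(D\log^2(2M/\varepsilon)))$.

Apply this to the similarity functions of all distributions on subsets of $[N]$ of size at most $T+1$. Suppose they $c\varepsilon$-shatter a set $E$ of pairs. Sum the shattering inequalities and average over uniform signs. The thresholds cancel, leaving
$$c\varepsilon|E|\le\mathbb E_\xi\max_{|A|\le T+1}\ \sum_{e\in E,\ e\subseteq A}\xi_e\le(T+1)^{3/2}\sqrt{\ln(N+1)}.$$
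The last step is the subgaussian maximal inequality, for at most $(N+1)^{T+1}$ sums of at most $(T+1)^2/2$ signs each. So an element of the cover can be named with $(T^{3/2}/\varepsilon)\operatorname{polylog}(T/\varepsilon)$ bits. ∎

For $\varepsilon\ge T^{-1/2}$, Panther's sample is therefore a near-optimal index for second-order walks. For ordinary walks it is too large by a factor of about $1/\varepsilon$.

### 4.3 Number of Sampled Steps

The last bound follows from a standard testing argument. It shows that the reduction in space cannot be matched by a reduction in sampling.

**Theorem 4.** Let $T\ge3$ and $\delta\le1/3$, and let $\varepsilon$ be below an absolute constant. Suppose a method solves Problem 1 on weighted undirected networks using only random starts and at most $D$ random steps from vertices of its choice. Then $D=\Omega(T\varepsilon^{-2}\log(T/\delta))$.

*Proof.* Let $G_i$ be a star with center $o$ and leaves $x_1,\dots,x_T$. Choose the weights so that $o$ moves to $x_i$ with probability $(1+a)/T$, where $a\le1$, and to the other leaves with equal probabilities.

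Every walk visits $o$. Consider a leaf $x$ with transition probability $\pi\le2/T$. A walk that does not start at $x$ visits it with probability $1-(1-\pi)^k$, where $k\in\{\lfloor T/2\rfloor,\lceil T/2\rceil\}$. The derivative in $\pi$ is $\Omega(T)$. So in $G_i$, the value $S(o,x_i)$ exceeds every other $S(o,x_j)$ by $\Omega(a)$. If $a$ is a large multiple of $\varepsilon$, a correct index identifies $i$.

One step has relative entropy $O(a^2/T)$ between any two of these stars. By the chain rule, the whole transcript has relative entropy $O(D\varepsilon^2/T)$.

Under $G_1$, some $i\ne1$ is reported with probability at most $\delta/(T-1)$. Under $G_i$, it is reported with probability at least $1-\delta$. By data processing, the relative entropy is at least
$$(1-\delta)\ln\frac{T-1}{\delta}-\ln2=\Omega(\log(T/\delta)).\qquad∎$$

## 5 Related Work

Path similarity and its sampling bound are due to Zhang et al. [1]. Discrepancy theory can reduce the number of stored paths. Each path contains $O(T^2)$ pairs, so the Beck–Fiala bound of Guo, Fang and Lu [6], with repeated halving, gives $O(T/\varepsilon)$ paths. These still occupy $O(T^2/\varepsilon)$ words.

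Liberty et al. [10] study space lower bounds for itemset frequencies. As they note, a result of Van Gucht et al. [14] implies that pair frequencies over $d$ items need $\Omega(d/\varepsilon^2)$ bits when $\varepsilon>d^{-1/2}$. For unrestricted sets, this is the first regime of Theorem 3(a). Our theorem realizes that regime with second-order walks and determines the space at smaller errors. Decoding by Hadamard queries comes from Dwork and Yekhanin [4].

Indexes with linear dependence on $1/\varepsilon$ are known for other quantities. SLING [13] stores thresholded walk probabilities to answer SimRank queries in $O(n/\varepsilon)$ space. Jambulapati and Sidford [7] sketch the effective resistances of undirected networks in $\tilde O(n/\varepsilon)$ space. Both sizes are linear in $n$, and neither method treats joint visits within a fixed number of steps.

Several of our tools have earlier sources. The resampling of overloaded vertices in Lemma 3 follows the center selection of Thorup and Zwick [11]. Its uniform load bound is an instance of approximately stable committee selection [8], with walks as voters. The additional factor $p_v/\omega$ is what makes the total space proportional to $T$. Shrinking terminal sets are standard in Laplacian solvers [9], and Goranci et al. [5] enlarge terminal sets to control a related cost in Schur complements. Lemma 4 applies the ideas of [3, 12] to the round-trip metric.

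## 6 Conclusion

For $T\ge3$, $n\ge2000T$ and small $\varepsilon$, storing all path similarities within $\varepsilon$ takes $\min\{n^2,T/\varepsilon\}$ bits up to logarithmic factors, in both directed and undirected networks. Panther draws an optimal number of random steps, but what it learns can be stored in about an $\varepsilon$ fraction of the space. When $\varepsilon\ge T^{-1/2}$, one step of memory in the walk removes this saving. The exact logarithmic factors for networks of polynomial size remain open.
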